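\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of Boundedness and Tracking for MRAC-RL\\ with Bounded Reference Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Guha and Annaswamy on Model Reference Adaptive Control \& Reinforcement Learning (MRAC-RL). The theorem asserts that the closed loop is bounded and that the tracking error tends to zero, from any initial condition. It holds when the sign of the input gain is known, the nonlinearity is continuous, and the reference state and input are bounded. We add a multiple of the cubed error norm to the usual Lyapunov function and differentiate once. With zero weight on the cubic term, the resulting inequality gives boundedness. With a small positive weight, it gives tracking, because nonnegative nonincreasing functions converge. The argument uses no Barbalat-type lemma, uniform continuity, or $L^2$ estimate. The cube is borrowed from Tao's alternative to Barbalat's lemma. An exactly solvable example shows that the bound on the reference input, which is tacit in the original proof, cannot be dropped.
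\end{abstract}

\section{INTRODUCTION}\label{sec:1}
A control policy trained by reinforcement learning (RL) is tuned to the simulator in which it was trained, and may perform poorly on a plant with different parameters. The MRAC-RL architecture of Guha and Annaswamy \cite{GA} addresses this by running the policy on the nominal model, while a model reference adaptive controller (MRAC) makes the plant follow that model. Its guarantee is \cite[Theorem 1]{GA}: the closed-loop signals are bounded, and the tracking error $e$ tends to zero.

The proof in \cite{GA} has the two stages that are customary in adaptive control. A quadratic Lyapunov function $V_0$ gives boundedness. Convergence is then delegated to Barbalat's lemma, whose hypotheses must be checked and whose proof is a separate piece of analysis.

In this paper one inequality serves for both stages. Under the boundedness hypotheses on which the original proof relies, $V_0+\varepsilon\|e\|^3/3$ is nonincreasing for $\varepsilon=0$ and also for small $\varepsilon>0$. Both functions have limits, so $\|e\|$ has a limit, and that limit can only be zero. The controller and its gains are unchanged, and the only result we quote is the existence and continuation theorem for differential equations.

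\subsection{Related Work}
\subsubsection{Adaptive Control}
The quadratic function $V_0$ and the cancellation in its derivative belong to classical Lyapunov-based MRAC \cite{Parks}\cite{NA}. The controller and the theorem considered here are those of \cite{GA}. The architecture was extended to other plants and update laws in \cite{ACRL}, where boundedness of the reference state is an explicit assumption.

\subsubsection{Convergence Lemmas}
Barbalat's lemma \cite{Barbalat} says that a uniformly continuous function with a convergent improper integral tends to zero. It is usually proved by contradiction. Farkas and Wegner \cite{FW} give a direct proof by averaging over short intervals, Karafyllis and Chaillet \cite{KC} give a one-sided version, and Sun \cite{Sun} surveys further variants.

The closest work, and the simplest earlier way known to us of finishing the proof, is Tao's lemma \cite{Tao}: if $f\in L^2$ and $\dot f\in L^\infty$, then $f\to0$. It is proved by showing that the derivative of $f^3$ is absolutely integrable. Our use of the cube comes from there. The idea of letting the decrease of a Lyapunov function dominate the rate of change of another quantity is also old; see Burton \cite{Burton} and Haddock \cite{Haddock}.

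Our contribution is to place the cube inside the MRAC Lyapunov function, so that the separate lemma and its integral estimates are no longer needed. Relative to \cite{GA}, this removes Barbalat's lemma and the verification of its hypotheses. Relative to a proof through \cite{Tao}, the saving is smaller, since the underlying mechanism is the same.

Section \ref{sec:2} specifies the systems. Section \ref{sec:3} contains the controller, the theorem, its proof, and a comparison with the earlier arguments. Section \ref{sec:4}, which the proof does not use, examines the hypotheses through an example. Section \ref{sec:5} concludes.

\section{PROBLEM STATEMENT}\label{sec:2}
The target system has state $x\in\mathbb{R}^n$, scalar input $u$, and dynamics
\begin{equation}\label{eq:plant}
\dot x_i=\begin{cases}
\delta_i x_{i+1} & i<n\\
\alpha^T\zeta(x)+bu & i=n.
\end{cases}
\end{equation}
The constants $\delta_i$ and the map $\zeta:\mathbb{R}^n\to\mathbb{R}^n$ are known, while the constants $\alpha\in\mathbb{R}^n$ and $b\in\mathbb{R}$ are not. Without an argument, $\zeta$ stands for $\zeta(x(t))$. Norms are Euclidean.

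\subsection{The Reference System}
A policy trained offline supplies a measurable input $u_r$ to the nominal model
\begin{equation}\label{eq:ref}
\dot x_{r,i}=\begin{cases}
\delta_i x_{r,i+1} & i<n\\
\alpha_r^T\zeta(x_r)+b_ru_r & i=n,
\end{cases}
\end{equation}
where $\alpha_r$ and $b_r\neq0$ are known. The method of training plays no part in the analysis.

\subsection{Modeling Uncertainty}
The vector $\alpha$ is arbitrary, and $b=\lambda b_r$ for an unknown $\lambda>0$. The objective is to keep all signals bounded and to drive the tracking error $e=x-x_r$ to zero.

\subsection{Solutions}\label{sec:sol}
A sampled policy produces a discontinuous $u_r$. Solutions are therefore taken to be locally absolutely continuous, and relations involving derivatives are understood almost everywhere.

We use Carath\'eodory's theorem in the following form \cite[Section I.5]{Hale}. Let $F:[0,\infty)\times\mathbb{R}^m\to\mathbb{R}^m$ be measurable in $t$, continuous in $z$, and bounded on bounded sets. Then $\dot z=F(t,z)$ has a solution from every initial value, every solution extends to a maximal one, and a bounded maximal solution is defined on $[0,\infty)$.

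\section{A SHORT PROOF FOR THE MRAC-RL ONLINE POLICY}\label{sec:3}
We require one property of the outer loop.

\medskip
\noindent\textit{Assumption A1:} The reference signals $x_r$ and $u_r$ are defined and bounded on $[0,\infty)$.
\medskip

This is Assumption A1 of \cite{GA} in the form in which it is used there. That assumption is worded in terms of approximate optimality of $u_r$. The proof in \cite{GA} takes from it that $x_r$ is bounded, and then infers that $\zeta(x)$ and $u$ are bounded. This inference presupposes that $u_r$ is bounded and that $\zeta$ is bounded on bounded sets, so we state both conditions. The bound on $x_r=x-e$ is forced by the conclusion of the theorem, and Section \ref{sec:4} shows that the theorem is false if the bound on $u_r$ is dropped. Optimality itself is not needed.

We now recall the controller. Let $A_H$ be the matrix defined by $(A_Hz)_i=\delta_iz_{i+1}$ for $i<n$ and $(A_Hz)_n=\alpha_H^Tz$, with $\alpha_H$ chosen to make $A_H$ Hurwitz. Fix $Q=Q^T\succ0$, with least eigenvalue $q$, and let $P=P^T\succ0$ satisfy $PA_H+A_H^TP=-Q$. With $B_r=[0,\dots,0,b_r]^T$ and any gains $\Gamma_\zeta=\Gamma_\zeta^T\succ0$ and $\gamma_\xi>0$, the online policy is
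\begin{gather}
\xi=u_r-\frac{1}{b_r}\alpha_r^T\big(\zeta(x)-\zeta(x_r)\big)+\frac{1}{b_r}\alpha_H^Te,\label{eq:xi}\\
u=\hat K_\zeta^T\zeta+\hat k_\xi\xi,\label{eq:u}\\
\dot{\hat K}_\zeta=-\Gamma_\zeta\zeta\,e^TPB_r,\qquad
\dot{\hat k}_\xi=-\gamma_\xi\xi\,e^TPB_r.\label{eq:law}
\end{gather}

\noindent\textit{Theorem 1:} Let Assumption A1 hold, let $\lambda>0$, and let $\zeta$ be bounded on bounded sets. Then $x$, $\hat K_\zeta$, $\hat k_\xi$ and $u$ are bounded along every solution of (\ref{eq:plant})--(\ref{eq:law}), whatever the initial condition, and
\[
\lim_{t\to\infty}\|e(t)\|=0
\]
along every solution on $[0,\infty)$. If $\zeta$ is continuous, then solutions exist for all $x(0)$, $\hat K_\zeta(0)$, $\hat k_\xi(0)$, and all of them extend to $[0,\infty)$.

\medskip
\noindent\textit{Proof:} By (\ref{eq:u}) and (\ref{eq:xi}), the last rows of (\ref{eq:plant}) and (\ref{eq:ref}) read
\begin{align*}
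\dot x_n&=(\alpha+b\hat K_\zeta)^T\zeta+b\hat k_\xi\xi,\\
\dot x_{r,n}&=\alpha_r^T\zeta+b_r\xi-\alpha_H^Te.
\end{align*}
Collect the signals and the differences of their coefficients in
\[
\omega=\begin{bmatrix}\zeta\\ \xi\end{bmatrix},\qquad
\psi=\frac{1}{b_r}\begin{bmatrix}\alpha+b\hat K_\zeta-\alpha_r\\ b\hat k_\xi-b_r\end{bmatrix},
\]
and put $G=\lambda\diag(\Gamma_\zeta,\gamma_\xi)\succ0$. Subtraction and (\ref{eq:law}) give
\begin{equation}\label{eq:err}
\dot e=A_He+B_r\psi^T\omega,\qquad \dot\psi=-G\omega\,e^TPB_r.
\end{equation}
For $\varepsilon\geq0$, consider the nonnegative function
\begin{equation}\label{eq:V}
V_\varepsilon=e^TPe+\psi^TG^{-1}\psi+\frac{\varepsilon}{3}\|e\|^3.
\end{equation}
In its derivative the two terms $\pm2(\psi^T\omega)(e^TPB_r)$ cancel, leaving
\begin{equation}\label{eq:key}
\dot V_\varepsilon=-e^TQe+\varepsilon\|e\|\,e^T\dot e\leq\big(\varepsilon\|\dot e\|-q\big)\|e\|^2.
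\end{equation}

\textit{Take $\varepsilon=0$.} Then $V_0$ is nonincreasing, so $e$ and $\psi$ are bounded. Hence so are $\hat K_\zeta$, $\hat k_\xi$ and $x=x_r+e$. By the hypotheses on $\zeta$ and $u_r$, so are $\omega$ and $u$, and (\ref{eq:err}) gives $\|\dot e\|\leq L$ for some $L>0$. For continuous $\zeta$, existence on $[0,\infty)$ now follows from Section \ref{sec:sol}.

\textit{Take $\varepsilon=q/L$}, for a solution on $[0,\infty)$. By (\ref{eq:key}), $V_\varepsilon$ is nonincreasing too. Thus $V_0$ and $V_\varepsilon$ both converge, and so does $\|e\|^3=3(V_\varepsilon-V_0)/\varepsilon$. If its limit were positive, then $\dot V_0\leq-q\|e\|^2$ would eventually make $V_0$ negative. The limit is therefore zero. \hfill$\blacksquare$
\medskip

The exponent in (\ref{eq:V}) is chosen to match the dissipation. While $\dot e$ is bounded, $\|e\|^3$ can grow only at a rate proportional to $\|e\|^2$, and $V_0$ falls at least at such a rate. The weight $\varepsilon$ depends on the solution, which is harmless because it does not appear in the controller.

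The vector $\psi$ equals $\lambda$ times the parameter error of \cite{GA}. Reading it off the two last rows saves solving the matching conditions and expanding $\xi$ inside the error equation. The earlier proofs also need $V_0$, the boundedness of the signals, and the bound on $\dot e$. When written out in full, the arguments continue from that point as follows.
\begin{itemize}
\item \textbf{\textit{Through Barbalat's lemma:}} Show that $\int_0^\infty e^TQe\,dt$ converges, and that $e^TQe$ is uniformly continuous. Then prove the lemma, either by extracting a sequence of intervals on which the integrand stays large, or by the averaging estimate of \cite{FW}.
\item \textbf{\textit{Through Tao's lemma:}} Integrate $\dot V_0$ to obtain $e\in L^2$. Estimate $\int_0^\infty|e_i^2\dot e_i|\,dt$ for each $i$. Pass from absolute convergence to convergence of the integral, and hence of $e_i^3$. Identify the limit as zero.
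\item \textbf{\textit{Through (\ref{eq:key}):}} Put $\varepsilon=q/L$ in the inequality already obtained, subtract two monotone limits, and identify the limit as zero.
\end{itemize}

\section{AN EXACTLY SOLVABLE EXAMPLE}\label{sec:4}
We construct a scalar loop in which the tracking error can be prescribed up to a factor bounded between two positive constants.

\subsection{Scalar Dynamics}
Take $n=1$, $\zeta\equiv0$, $b_r=1$ and $b=2$, so that $\dot x_r=u_r$ and $\dot x=2u$. Choose $\alpha_H=-1$, $Q=2$, $P=1$ and $\gamma_\xi=1/2$, and start from $x(0)=x_r(0)$ and $\hat k_\xi(0)=1$. With $\kappa=2\hat k_\xi-1$, equations (\ref{eq:xi}) and (\ref{eq:err}) become
\begin{equation}\label{eq:scalar}
\xi=u_r-e,\qquad \dot e=-e+\kappa\xi,\qquad \dot\kappa=-e\xi,
\end{equation}
with $e(0)=0$ and $\kappa(0)=1$. For locally bounded $u_r$ the solution is unique, since the right-hand side is polynomial in $(e,\kappa,u_r)$.

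\medskip
\noindent\textit{Proposition 1:} Let $f:[0,\infty)\to[0,1]$ be locally Lipschitz and integrable, with $f(0)=0$. Define
\begin{gather*}
\rho(t)=\exp\Big(-\int_0^t\sin^2f(s)\,ds\Big),\\
u_r=\dot f+(\rho+\cos f)\sin f,
\end{gather*}
taking $\dot f=0$ where the derivative does not exist. Then $x_r$ is bounded and $e=\rho\sin f$. Moreover, $e\to0$ if and only if $f\to0$.

\medskip
\noindent\textit{Proof:} The pair $e=\rho\sin f$, $\kappa=\rho\cos f$ has the required initial values. For this pair, $\xi=u_r-e$ satisfies $\dot f=\xi-\sin f\cos f$, so
\begin{align*}
\dot e&=-\rho\sin^3f+\rho\dot f\cos f=-e+\kappa\xi,\\
\dot\kappa&=-\rho\sin^2f\cos f-\rho\dot f\sin f=-e\xi.
\end{align*}
It is therefore the solution of (\ref{eq:scalar}). Let $I=\int_0^\infty f\,dt$. Since $0\leq f\leq1$, we have $f/2\leq\sin f\leq f$ and $\exp(-I)\leq\rho\leq1$. Integrating $u_r$ gives $|x_r(t)-x_r(0)|\leq1+2I$. Finally, $\exp(-I)f/2\leq e\leq f$. \hfill$\blacksquare$

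\subsection{An Unbounded Reference Input}
Let $f$ consist of triangular pulses of height $1$ and base $2^{-j}$, centered at $t=j$ for $j=1,2,\dots$. Then $x_r$ is bounded for every $x_r(0)$, and $u_r$ is bounded on every finite interval, yet $e$ does not tend to zero. With zero running cost and unconstrained inputs, this $u_r$ is optimal, as every input is. Optimality for an unspecified cost thus does not imply tracking, even when $x_r$ is bounded. This is why Assumption A1 includes the bound on $u_r$.

\subsection{A Bounded Reference Input}
If $f$ in Proposition 1 is globally Lipschitz, then $u_r$ is bounded, and Theorem 1 gives $f\to0$. Now let $g\geq0$ be any bounded, Lipschitz and integrable function on $[0,\infty)$. The choice
\[
f(t)=\frac{\min(t,1)\,g(t)}{1+\sup g}
\]
shows that $g\to0$. This is the case of Barbalat's lemma that the original proof needs, with $g=e^TQe$. Every proof of Theorem 1 therefore also establishes this case. In Section \ref{sec:3}, that work is done by the cubic term in (\ref{eq:key}) and the last paragraph of the proof.

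\section{SUMMARY \& CONCLUSIONS}\label{sec:5}
We have proved the MRAC-RL boundedness and tracking theorem from the single inequality (\ref{eq:key}), used for two values of $\varepsilon$. The hypotheses are those on which the original proof relies: bounded reference signals, an input gain of known sign, and a nonlinearity that is bounded on bounded sets. For a continuous nonlinearity, the proof also gives existence for all time. A scalar example shows that tracking can fail when the reference input is unbounded.

The final step of the proof uses only $V_0\geq0$, $\dot V_0\leq-q\|e\|^2$ and a bound on $\dot e$. It can therefore replace Barbalat's lemma in any adaptive design for which these three facts are available.

\end{document}
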